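# Nearly Root-$n$ Coverage Accuracy of Bootstrap-Calibrated Generalized Posteriors with Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized posterior calibration (GPC) tunes the learning rate of a loss-based posterior until the bootstrap coverage of a credible region reaches the nominal level. The existing coverage guarantee concerns intervals under twice differentiable losses, assumes posterior normality and vanishing numerical error, and gives no rate. We prove that the coverage error at the selected learning rate is $O(n^{-1/2})$ up to logarithmic factors. The result holds for convex losses with a smooth risk and light-tailed subgradients, including the hinge and check losses, and for a class of non-convex losses. It covers quantile intervals, ellipsoids, simultaneous intervals, and highest posterior density regions. The exponent $1/2$ is optimal over this class, and it is attained although the selected learning rate may converge only at rate $n^{-1/4}$. We also show that the importance-reweighted GPC algorithm with independent posterior draws reaches tolerance $\epsilon$ in $O(\log(1/\epsilon))$ iterations and has coverage error $O(\epsilon)$, using Monte Carlo budgets polynomial in $1/\epsilon$.

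## 1 Introduction

A generalized posterior updates a prior $p(\theta)$ through a loss instead of a likelihood (Bissiri et al., 2016). Its density is proportional to
$$\exp\Big\{-\omega\sum_{i=1}^n\ell(\theta;Y_i)\Big\}p(\theta).$$
The loss does not fix the learning rate $\omega$, yet the coverage of credible regions depends strongly on it. Generalized posterior calibration (GPC; Syring and Martin, 2019) chooses the value at which a bootstrap estimate of coverage is nominal. Its standard applications include quantile regression and support vector machines, whose losses are not differentiable.

The theory of GPC is recent. Tanaka (2026a) studies the exact bootstrap criterion in regular models through Edgeworth expansions and shows that its root is consistent. Tanaka (2026b) introduces a median-centered algorithm based on importance reweighting (GPC-IRW). Theorem 1 of that paper, our starting point, shows that the coverage of a calibrated interval tends to the nominal level. It requires a twice differentiable loss and assumes Bernstein–von Mises approximations for the original and bootstrap posteriors. Its computational corollary also assumes that the numerical error vanishes. Non-smooth losses, general regions, and convergence of the algorithm are left open there. Sugasawa (2026), who develops a related Dirichlet reweighting method, lists simultaneous regions and a formal guarantee at the selected rate as open problems. For convex non-smooth losses, Tanaka (2026c) proves first-order validity of a different rule, variance matching, for scalar functionals.

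We extend the guarantee for GPC in three ways. First, we replace convergence of the coverage by a nearly root-$n$ error bound whose exponent is optimal. Second, we prove this bound for non-smooth losses and multivariate regions, without assuming posterior normality. Third, we prove it for the interval that GPC-IRW actually returns.

The bound cannot be obtained by comparing the bootstrap and population coverage curves. Already for the median, the two curves differ by order $n^{-1/4}$, and the selected learning rate fluctuates at that order. We show that all effects of this size are linear in one centered empirical process, and that they cancel in the coverage probability.

Related phenomena are known for quantile estimators. The bootstrap approximates the law of a sample quantile only to about $n^{-1/4}$ (Singh, 1981), while bootstrap intervals have coverage error of order $n^{-1/2}$ (Falk and Kaufmann, 1991). Portnoy (2012) obtains a nearly root-$n$ Gaussian approximation for regression quantiles. Those arguments use the special form of quantile estimators. Ours combines the local quadratic analysis of loss-based posteriors (Chernozhukov and Hong, 2003) with the Gaussian coupling of Zaitsev (1987).

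Section 2 describes the procedure, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Generalized Posterior Calibration

### 2.1 Credible regions and the calibration criterion

Let $\mathcal D_n=(Y_1,\dots,Y_n)$ be an i.i.d. sample from $P$, and let $\Theta\subset\mathbb R^d$. The loss is real-valued, and the risk $R(\theta)=\mathbb E\,\ell(\theta;Y)$ has a unique minimizer $\theta^\dagger$. The target is $g^\dagger=g(\theta^\dagger)$ for a measurable $g:\Theta\to\mathbb R^k$. Learning rates range over $\Omega=[\underline\omega,\overline\omega]\subset(0,\infty)$. For weights $w$, put
$$\pi_{\omega}(\theta\mid w)\propto\exp\Big\{-\omega\sum_i w_i\ell(\theta;Y_i)\Big\}p(\theta).$$
The original-data posterior has $w=\mathbf 1_n$. A bootstrap posterior has $w=M\sim\operatorname{Multinomial}(n;1/n,\dots,1/n)$, and $\mathbb P^{\rm MB}$ denotes probability given the data.

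Fix $\alpha\in(0,1)$ and one of the following rules. All quantiles are lower quantiles.

1. *Quantile interval* ($k=1$). The endpoints are the posterior $\beta_L$- and $\beta_U$-quantiles of $g(\theta)$, where $0<\beta_L<1/2<\beta_U<1$ and $\beta_U-\beta_L=1-\alpha$.
2. *Norm region.* This is $\{x:\|\Gamma^{-1}(x-m)\|\le t\}$ for a fixed norm. Here $m$ is the coordinatewise posterior median of $g(\theta)$, and $t$ is the posterior $(1-\alpha)$-quantile of $\|\Gamma^{-1}(g(\theta)-m)\|$. The matrix $\Gamma$ is the identity, the square root of the posterior covariance of $g(\theta)$, or the square root of its diagonal. Ellipsoids and simultaneous intervals are of this form.
3. *Highest posterior density (HPD) region* ($g(\theta)=\theta$). This is the set on which the negative log posterior density is at most its posterior $(1-\alpha)$-quantile.

Write $C_{\alpha,\omega}(\mathcal D_n)$ and $C^{\rm MB}_{\alpha,\omega}(M)$ for the original and bootstrap regions, and $\check g_n(\omega)$ for the coordinatewise median under the original-data posterior. An undefined region or center counts as non-coverage. The two coverage curves are
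$$c_{n,\alpha}(\omega)=\mathbb P\{g^\dagger\in C_{\alpha,\omega}(\mathcal D_n)\},\qquad c^{\rm MB}_{n,\alpha}(\omega)=\mathbb P^{\rm MB}\{\check g_n(\omega)\in C^{\rm MB}_{\alpha,\omega}(M)\}.$$
Following Tanaka (2026b), we call $\widetilde\omega\in\Omega$ a *$\rho$-approximate root* if
$$|c^{\rm MB}_{n,\alpha}(\widetilde\omega)-(1-\alpha)|\le\inf_{\omega\in\Omega}|c^{\rm MB}_{n,\alpha}(\omega)-(1-\alpha)|+\rho.\tag{1}$$

### 2.2 Reweighting and learning rate search

GPC-IRW (Tanaka, 2026b, Algorithm 1) treats quantile intervals. It draws $B$ independent count vectors once and starts from some $\omega^{(0)}\in\Omega$.

At iteration $t$ it estimates the median $\check g_n(\omega^{(t)})$ by self-normalized importance sampling, using a global sample of $S$ draws from an original-data posterior. Call this estimate $\widehat m$. It estimates the $b$th bootstrap posterior distribution function of $g(\theta)$ in the same way, obtaining $\widehat F_b$. This estimate uses either the global sample or $K\le S$ draws from the $b$th bootstrap posterior. Each sample is generated at the current or an earlier learning rate.

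Diagnostics decide which sample is used and when it is replaced. We need only that each sample is replaced at most once per iteration, so the diagnostics may be arbitrary.

With $e_t=B^{-1}\sum_b\mathbb I\{\beta_L\le\widehat F_b(\widehat m)\le\beta_U\}-(1-\alpha)$, the update follows Kesten (1958):
$$\omega^{(t+1)}=\Pi_\Omega(\omega^{(t)}+\gamma_{l_t}e_t),\qquad l_0=1,\quad l_t=l_{t-1}+\mathbb I\{e_te_{t-1}<0\},$$
where $\Pi_\Omega$ is projection onto $\Omega$. The search stops at the first $t\ge1$ with $|e_t|\le\epsilon$, or after $T$ evaluations. The returned interval $\widehat C$ is formed from weighted quantiles of the global sample, or of one final sample, at the selected rate.

## 3 Theoretical Properties

Constants $C$ and $c$ may depend on $P$, $\ell$, $p$, $g$, $\Omega$, the region rule, and the step sizes, but not on $n$. We write $\widetilde O(x)$ for a quantity bounded in absolute value by $C(\log n)^Cx$ with nonrandom $C$.

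### 3.1 Population and bootstrap coverage

**Assumption 1** (Risk, prior, and functional)**.** The point $\theta^\dagger$ is interior to $\Theta$, and as $\Delta\to0$,
$$R(\theta^\dagger+\Delta)=R(\theta^\dagger)+\tfrac12\Delta^\top J\Delta+O(|\Delta|^3),$$
$$p(\theta^\dagger+\Delta)=p(\theta^\dagger)+O(|\Delta|),\qquad g(\theta^\dagger+\Delta)=g^\dagger+G\Delta+O(|\Delta|^2).$$
Here $J$ is positive definite, $p(\theta^\dagger)>0$, and $G$ has rank $k$. The prior density is bounded and may be improper. The functional $g$ has at most polynomial growth.

**Assumption 2** (Loss)**.** On a neighborhood $\mathcal N$ of $\theta^\dagger$, the function $\ell(\cdot;y)$ is $L(y)$-Lipschitz. There is a measurable $\psi$ with $|\psi|\le L$ and $V=\mathbb E[\psi(Y)\psi(Y)^\top]$ positive definite, such that one of the following holds.

(a) The set $\Theta$ and each $\ell(\cdot;y)$ are convex, and $\psi(y)$ is a subgradient at $\theta^\dagger$.

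(b) The set $\Theta=\mathcal N$ is compact and $\mathbb E D_\delta(Y)=O(\delta)$ as $\delta\to0$. Here $D_\delta(y)$ is the Lipschitz constant of $\theta\mapsto\ell(\theta;y)-\psi(y)^\top\theta$ on $\{|\theta-\theta^\dagger|\le\delta\}$.

**Assumption 3** (Tails)**.** One of the following holds.

(i) $\mathbb E\exp\{L(Y)^a\}<\infty$ for some $a>0$. In this case put $\eta_n=n^{-1/2}$.

(ii) $\mathbb E L(Y)^q<\infty$ for some $q>2$. In this case put $\eta_n=n^{-(q-2)/(2q+2)}$.

For a convex loss, smoothness is thus required only of the risk. The assumptions are not nested with those of Tanaka (2026b). We quantify the remainders in Assumption 1 and the tail of $L$ in order to obtain a rate, and convexity or compactness takes the place of the assumed posterior normality.

Let $\mathcal K$ be the region that the chosen rule assigns to the law $N_k(0,GJ^{-1}G^\top)$. It is compact and convex, with $0$ in its interior. Define
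$$H_\alpha(\omega)=\Pr(\sqrt\omega\,W\in\mathcal K),\qquad W\sim N_k(0,GJ^{-1}VJ^{-1}G^\top).$$
This function is smooth, satisfies $H_\alpha'<0$, and has range $(0,1)$. Hence $H_\alpha(\omega)=1-\alpha$ has a unique root $\omega^\circ$. For intervals, $\omega^\circ=GJ^{-1}G^\top/(GJ^{-1}VJ^{-1}G^\top)$, the target identified by Tanaka (2026b).

**Proposition 1** (Population and bootstrap coverage)**.** *Suppose Assumptions 1–3 hold and $\omega^\circ\in\operatorname{int}(\Omega)$. Then $\sup_{\Omega}|c_{n,\alpha}-H_\alpha|=\widetilde O(\eta_n)$. Moreover, there is a statistic $\omega_*$ such that, outside an event of probability $O(\eta_n)$, we have $\omega_*=\omega^\circ+\widetilde O(\sqrt{\eta_n})$ and, uniformly in $\omega\in\Omega$,*
$$c^{\rm MB}_{n,\alpha}(\omega)-(1-\alpha)=-s_n(\omega)(\omega-\omega_*)+\widetilde O(\eta_n),\qquad 0<c\le s_n(\omega)\le C.\tag{2}$$

The calibrated rate is therefore located only to within $\sqrt{\eta_n}$, up to logarithms. The main result shows that the coverage error is the square of this quantity.

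**Theorem 1** (Coverage accuracy of bootstrap calibration)**.** *Suppose Assumptions 1–3 hold and $\omega^\circ\in\operatorname{int}(\Omega)$. For each of the three rules there is a constant $C$ such that, for all $n\ge3$, all $\rho\ge0$, and every possibly randomized $\widetilde\omega\in\Omega$,*
$$\big|\mathbb P\{g^\dagger\in C_{\alpha,\widetilde\omega}(\mathcal D_n)\}-(1-\alpha)\big|\le C\{\eta_n(\log n)^C+\rho\}+\mathbb P\{(1)\text{ fails}\}.$$

In particular, the coverage tends to $1-\alpha$ whenever (1) holds with a tolerance that tends to zero in probability. Under Assumption 3(i), every $O(n^{-1/2})$-approximate root has coverage error $\widetilde O(n^{-1/2})$.

The observations may take values in any measurable space. The theorem therefore also covers cluster-level resampling of i.i.d. clusters, with $n$ the number of clusters and $\ell$ the summed loss of a cluster.

### 3.2 Sharpness of the rates

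**Proposition 2** (Sharpness)**.** *Take $\Theta=\mathbb R$, a flat prior, $g(\theta)=\theta$, equal tails, and $1\in\operatorname{int}(\Omega)$. Let $\widetilde\omega$ be an $O(n^{-1/2})$-approximate root. Both models below satisfy Assumptions 1, 2(a), and 3(i), with $\omega^\circ=1$.*

*(a) If $Y$ is uniform on $[-1,1]$ and $\ell(\theta;y)=|y-\theta|$, then $n^{1/4}(\widetilde\omega-1)$ and $n^{1/4}\{c^{\rm MB}_{n,\alpha}(1)-c_{n,\alpha}(1)\}$ have nondegenerate centered normal limits.*

*(b) If $Y$ is uniform on $\{-1,1\}$, $\ell(\theta;y)=(y-\theta)^2/2$, and $\widetilde\omega$ is a symmetric function of the data, then*
$$\limsup_{n\to\infty}\sqrt n\,\big|\mathbb P\{g^\dagger\in C_{\alpha,\widetilde\omega}(\mathcal D_n)\}-(1-\alpha)\big|>0.$$

Part (a) shows that a uniform comparison of the coverage curves cannot yield more than $n^{-1/4}$. Part (b) shows that the exponent $1/2$ in Theorem 1 cannot be improved under our assumptions.

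### 3.3 Accuracy of the computed interval

**Theorem 2** (Convergence and validity of GPC-IRW)**.** *Suppose the assumptions of Theorem 1 hold and the fixed positive step sizes satisfy $\gamma_l\downarrow0$. Suppose that, given the past, each new sample consists of independent draws from its posterior. There is a constant $C_0$ such that the following holds whenever $n\ge3$ and*
$$C_0\eta_n(\log n)^{C_0}\le\epsilon\le 1/C_0,\quad B\ge C_0\epsilon^{-2}\log(1/\epsilon),\quad S\ge K\ge\epsilon^{-C_0},\quad T\ge C_0\log(1/\epsilon).$$
*With probability at least $1-C_0\epsilon$, GPC-IRW meets its tolerance within $C_0\log(1/\epsilon)$ evaluations. Under the joint law of the data and the simulation,*
$$|\mathbb P_{\rm joint}\{g^\dagger\in\widehat C\}-(1-\alpha)|\le C_0\epsilon.$$

The budgets depend on $n$ only through $\epsilon$. Letting $\epsilon\to0$ arbitrarily slowly gives asymptotically nominal coverage with no assumption on the numerical error. The smallest permitted $\epsilon$ gives the rate of Theorem 1 in $O(\log n)$ iterations.

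## 4 Examples

*Quantile regression.* The check loss is convex with $L=|X|$. Suppose that $\mathbb E|Y|$ and $\mathbb E|X|^3$ are finite, and that the conditional density $f(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Then $\nabla^2R(\theta)=\mathbb E[f(X^\top\theta\mid X)XX^\top]$ is Lipschitz. If it is positive definite at $\theta^\dagger$, the conditions on the loss and risk hold, whether or not the linear model is correct. Sub-exponential covariates give $\eta_n=n^{-1/2}$.

*Support vector machines.* The stress test in Tanaka (2026b, Section 5.3) lies outside the theory of that paper. It uses the loss $2(1-yx^\top\theta)_+$ and a Laplace prior, where $x=(1,U)^\top$ with $U$ Gaussian. The pair $(y,U)$ has smooth positive densities $q_y(u)$, and $\theta_2^\dagger\ne0$. With $u_y=(y-\theta_1)/\theta_2$,
$$\nabla^2R(\theta)=\frac2{|\theta_2|}\sum_{y=\pm1}q_y(u_y)\,(1,u_y)^\top(1,u_y).$$
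This matrix is smooth near $\theta^\dagger$, and it is positive definite because $u_1\neq u_{-1}$. The subgradient is not confined to a line, and $L=2|x|$. Both theorems apply with $\eta_n=n^{-1/2}$.

## 5 Conclusion

Bootstrap calibration achieves nearly root-$n$ coverage accuracy for non-smooth losses and multivariate regions, and importance reweighting preserves this accuracy for intervals. We have kept the dimension fixed and have not optimized the logarithms, the exponent in Assumption 3(ii), or the budgets. The lower bound concerns the class as a whole, so particular models may have faster rates. Extending Theorem 2 to Markov chain output would require mixing conditions.

# Supplementary Material

## A Proofs for Section 3

Write $\eta=\eta_n$ and $H=H_\alpha$, and let $n$ be large. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds below are uniform in the parameters involved, so they survive unions of polynomially many events.

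A measurable function $f$ is *small* if
$$\sup|f|=\widetilde O(\sqrt\eta),\qquad |f(x)-f(x')|\le\widetilde O(\sqrt\eta)\,|x-x'|+\widetilde O(\eta)\quad\text{for all }x,x'.$$
We write $E^\lambda$ for the closed $\lambda$-neighborhood of a set $E$, $\mathcal H$ for surface measure, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density. The standard normal density in any dimension is $\phi$, and $z_\beta=\Phi^{-1}(\beta)$. We use two published results.

**(F1)** (Zaitsev, 1987, Theorem 1.1, in the coupling form given by Strassen's theorem.) Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^m$ with $|X_i|\le t$, and let $\lambda>0$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $\lambda$ with probability at most $C_m\exp\{-\lambda/(C_mt)\}$.

**(F2)** (Ball, 1993.) If $\Sigma$ is nonsingular, then $\int_{\partial A}\phi_\Sigma\,d\mathcal H\le C_\Sigma$ for every convex $A$ with nonempty interior. By integration over parallel sets, $(\partial A)^\lambda$ has $N(0,\Sigma)$-measure at most $2C_\Sigma\lambda$.

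### A.1 Preliminary expansions

After an affine change of parameter, we may take $\theta^\dagger=0$ and $J=I$. Put $r(\theta;y)=\ell(\theta;y)-\ell(0;y)-\psi(y)^\top\theta$. In both cases of Assumption 2, for small $\delta$,
$$\mathbb E\psi=0,\qquad D_\delta\le2L,\qquad \mathbb E D_\delta=O(\delta).$$

The middle bound is immediate. In case (b), $\mathbb E\psi^\top\theta=O(|\theta|^2)$, which forces $\mathbb E\psi=0$. In case (a), $r\ge0$ gives $\mathbb E\psi^\top\theta\le C|\theta|^2$, so again $\mathbb E\psi=0$, and then $\mathbb E r(\theta;Y)=O(|\theta|^2)$. Since $r$ is convex and nonnegative, $D_\delta\le\delta^{-1}\sup_{|\theta|\le2\delta}r$. This supremum is at most the sum of the values of $r$ at the $2d$ points of norm $2\delta\sqrt d$ on the coordinate axes. Taking expectations gives $\mathbb ED_\delta=O(\delta)$.

Next we truncate. Let $\tau=(4\log n)^{1/a}$ under Assumption 3(i), and $\tau=n^{3/(2q+2)}$ under 3(ii). Then
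$$\tau/\sqrt n=\widetilde O(\eta),\qquad n\,\mathbb E[(L/\tau)^2\,\mathbb I\{L>\tau\}]=O(\eta).$$
Let $P'=P(\cdot\mid L\le\tau)$. The laws of the sample under $P$ and $P'$ differ by $O(\eta)$ in total variation. We therefore draw the data from $P'$ from now on, leaving $\theta^\dagger$, $J$, and $V$ unchanged. Writing $QF=\int F\,dQ$, we have
$$|P'F-PF|=O(\tau^j\eta/n)\quad\text{whenever }|F|\le L^j,\quad j=1,2.\tag{A.1}$$

Let $b_n=(\log n)^2$ and $\mathbb B=\{|h|\le b_n\}$, and let $\bar h$ be the projection of $h\in\mathbb R^d$ onto $\mathbb B$. Put $r_h(y)=r(\bar h/\sqrt n;y)$ and $D=D_{b_n/\sqrt n}$. Then $r_0=0$, and $h\mapsto r_h$ is $(D/\sqrt n)$-Lipschitz. Call a law $Q$ *admissible* if
$$Q(L\le\tau)=1,\qquad QL^2=O(1),\qquad QD=\widetilde O(n^{-1/2}),\qquad \operatorname{Cov}_Q(\psi)=V+\widetilde O(\eta).$$
For such a law and any function $F$ with $|F|=\widetilde O(D/\sqrt n)$, the bounds $D\le2\tau$ and $|\psi|\le\tau$ give
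$$|F|=\widetilde O(\eta),\qquad nQ|F|^2=\widetilde O(\eta),\qquad \sqrt n\,Q(|\psi-Q\psi||F|)=\widetilde O(\eta).\tag{A.2}$$

For an i.i.d. sample of size $n$ from $Q$, define
$$Z_Q=-n^{-1/2}\sum_i\{\psi(Y_i)-Q\psi\},\qquad \xi_Q(h)=\sum_i\{r_h(Y_i)-Qr_h\}.$$
We write $(Z,\xi)$ for this pair when $Q=P'$. We write $(Z^*,\xi^*)$ for the pair computed from a bootstrap sample, for which $Q$ is the empirical law $P_n$.

Finally, let $\Lambda_w(h)=\sum_iw_i\{\ell(h/\sqrt n;Y_i)-\ell(0;Y_i)\}$. Call $w$ *regular with parameters $(z,\zeta)$* if $|z|\le2\log n$, the function $\zeta$ is small, and
$$\Lambda_w(h)+\tfrac12|z|^2=\tfrac12|h-z|^2+\zeta(h)+\widetilde O(\eta)\ \text{ on }\mathbb B,\qquad \Lambda_w(h)\ge cb_n|h|\ \text{ on }\sqrt n\,\Theta\setminus\mathbb B.\tag{A.3}$$

**Lemma A.1** (Local expansion)**.** *For admissible $Q$, w.o.p. $|Z_Q|\le\log n$ and $\xi_Q$ is small. The law $P'$ is admissible. There is an event $\mathcal G$, holding w.o.p., on which $P_n$ is admissible and $\mathbf 1_n$ is regular with parameters $(Z,\xi)$. Given data in $\mathcal G$, w.o.p. $M$ is regular with parameters $(Z+Z^*,\xi+\xi^*)$.*

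*Proof.* Bernstein's inequality gives the bound on $Z_Q$. Apply the same inequality, with (A.2), to $F=(r_h-r_{h'})/|h-h'|$ for all pairs in an $n^{-2}$-net of $\mathbb B$. Since $\xi_Q(0)=0$ and $\xi_Q$ is always $4n$-Lipschitz, it is small w.o.p.

The law $P'$ is admissible by (A.1) and $\mathbb ED_\delta=O(\delta)$. By Bernstein's inequality, w.o.p. the empirical means of $L^2$, $\psi$, and $\psi\psi^\top$ are within $\widetilde O(\eta)$ of their expectations, and
$$P_nD\le P'D+\widetilde O\big(\sqrt{\tau P'D/n}+\tau/n\big)=\widetilde O(n^{-1/2}).$$
Thus $P_n$ is admissible w.o.p.

On $\mathbb B$, Assumption 1 and (A.1) give $\Lambda_{\mathbf 1_n}(h)=\frac12|h|^2-h^\top Z+\xi(h)+\widetilde O(\eta)$. Also $\Lambda_M(h)=\Lambda_{\mathbf 1_n}(h)-h^\top Z^*+\xi^*(h)$ there. This proves the first part of (A.3).

It follows that $\Lambda_w\ge b_n^2/4$ on $\partial\mathbb B$. In case (a), convexity and $\Lambda_w(0)=0$ then give the second part.

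In case (b), compactness, continuity of $R$, and uniqueness of its minimizer give $R(\theta)-R(0)\ge c|\theta|^2$ on $\Theta$. By (A.1), the mean of $\Lambda_{\mathbf 1_n}(h)$ is at least $c|h|^2-|h|$. Bernstein's inequality on an $n^{-2}$-net of $\sqrt n\,\Theta$ bounds its centered part by $|h|\log n+1$ for all $h$, w.o.p. Conditionally on the data, the same bound holds for $\Lambda_M-\Lambda_{\mathbf 1_n}$. Since $\log n=o(b_n)$, the second part follows. ∎

### A.2 Linearization of credible regions

Let $w$ be regular with parameters $(z,\zeta)$, and let $\omega\in\Omega$. Define the small function
$$f(u)=f_{\zeta,z,\omega}(u)=\omega\,\zeta(z+u/\sqrt\omega).$$
The *standardization* of a point $x\in\mathbb R^k$ is $y=\sqrt\omega\{\sqrt n(x-g^\dagger)-Gz\}$. Write $|y|_{\mathcal K}=\inf\{t>0:y\in t\mathcal K\}$, which is a Lipschitz function of $y$.

**Lemma A.2** (Linearization)**.** *There are linear maps $f\mapsto\mathcal Mf\in\mathbb R^k$ and $f\mapsto\mathcal Vf:\mathbb R^k\to\mathbb R^k$, depending only on $G$ and the rule, with the following properties.*

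1. *Both $\mathcal Mf$ and $\mathcal Vf(y)$ are integrals of $f$ against vector-valued signed measures $\mu$ with $\int(1+|u|)\,d|\mu|\le C$.*
2. *The function $\mathcal Vf$ vanishes outside $3\mathcal K$, and it is small whenever $f$ is.*
3. *The standardized posterior median is $\mathcal Mf+\widetilde O(\eta)$. For some $s=\widetilde O(\eta)$, the standardized region lies between the two sets $\{y:|y+\mathcal Vf(y)|_{\mathcal K}\le1\pm s\}$.*

*Proof.* Put $h=\sqrt n\,\theta$, $u=\sqrt\omega(h-z)$, and $f_0=f-\int f\phi$. By (A.3) and boundedness of $p$, the posterior is proper, and the mass of $\{h\notin\mathbb B\}$ is negligible even after weighting by a polynomial in $n$ and $|h|$. The same is true when $u$ has density $\phi$.

On $\{h\in\mathbb B\}$, the posterior density of $u$ is $\phi(u)\{1-f_0(u)+\widetilde O(\eta)\}$, and the standardization of $g(\theta)$ is $y=Gu+\widetilde O(\eta)$. By (F2), uniformly over convex $E$,
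$$\pi(y\in E)=\int_{Gu\in E}\phi-\int_{Gu\in E}f_0\phi+\widetilde O(\eta).\tag{A.4}$$
Likewise, $\operatorname{Cov}_\pi(y)=GG^\top-\int Guu^\top G^\top f_0\phi+\widetilde O(\eta)$.

We use the following inversion repeatedly. Suppose a distribution function equals $F_0+F_1+\widetilde O(\eta)$ near $t_0$, where $F_0$ is smooth, $F_0(t_0)=\beta$, $F_0'(t_0)>0$, and $F_1$ is small. Then its $\beta$-quantile is
$$t_0-F_1(t_0)/F_0'(t_0)+\widetilde O(\eta).$$
Indeed, by Taylor expansion, the distribution function is below $\beta$ at a sufficiently large distance $\widetilde O(\eta)$ to the left of this point, and above $\beta$ at the same distance to the right.

Let $G_j$ be the $j$th row of $G$ and $\sigma=|G_j|$. By (A.4) and inversion, uniformly for $\beta$ in compact subsets of $(0,1)$, the $\beta$-quantile of $y_j$ is
$$\sigma(z_\beta+\mathcal Q_\beta f)+\widetilde O(\eta),\qquad \mathcal Q_\beta f=\frac1{\phi(z_\beta)}\int\big(\mathbb I\{G_ju\le\sigma z_\beta\}-\beta\big)f(u)\phi(u)\,du.\tag{A.5}$$
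Taking $\beta=1/2$ defines $\mathcal M$. Fix a Lipschitz cutoff $\chi$ that equals one on $2\mathcal K$ and vanishes outside $3\mathcal K$.

*Quantile intervals.* By (A.5), the standardized region has the form
$$m_1(f)+\widetilde O(\eta)+\{I+A_1(f)+\widetilde O(\eta)\}\mathcal K,\tag{A.6}$$
with $m_1$ and $A_1$ linear in $f$. For any region of this form, inverting the affine map shows that we may take $\mathcal Vf(y)=-\chi(y)\{m_1(f)+A_1(f)y\}$.

*Norm regions.* The rule commutes with translations and positive scalar multiplications, so we may apply it directly to $y$. We have $m=\mathcal Mf+\widetilde O(\eta)$. Since $\Gamma$ is a smooth function of the covariance, $\Gamma=\Gamma_0+\Gamma_1(f)+\widetilde O(\eta)$, with $\Gamma_0$ fixed and $\Gamma_1$ linear.

Apply (A.4) to $E=m+t\Gamma\mathcal U$, where $\mathcal U$ is the unit ball of the norm. A change of variables shows that the first integral is smooth in $(m,\Gamma,t)$. It can therefore be linearized about $(m,\Gamma)=(0,\Gamma_0)$ with error $\widetilde O(\eta)$. In the second integral, replacing $(m,\Gamma)$ by $(0,\Gamma_0)$ changes the domain by a set of Gaussian measure $\widetilde O(\sqrt\eta)$, and so changes the integral by $\widetilde O(\eta)$. Both corrections are linear in $f$ and small as functions of $t$. Inversion linearizes the radius, and the region again has the form (A.6).

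*HPD regions.* Here $G$ is invertible and $y=Gu$. Up to an additive constant, the negative log density is $|u|^2/2+f(u)+\widetilde O(\eta)$ for $h\in\mathbb B$, and it tends to infinity uniformly elsewhere.

Let $t_0^2$ be the $(1-\alpha)$-quantile of the chi-squared law with $d$ degrees of freedom, and let $t$ be near $t_0>0$. Since $f$ is small, the sublevel set at height $t^2/2$ lies between the star-shaped sets with radii $t-f(te)/t\pm\widetilde O(\eta)$ in each unit direction $e$. Its posterior probability is therefore
$$\int_{|u|\le t}\phi-\frac1t\int_{|u|=t}f\phi\,d\mathcal H-\int_{|u|\le t}f_0\phi+\widetilde O(\eta).$$
The last two integrals are small as functions of $t$. By inversion, the critical value of $t$ is $t_0+t_1(f)+\widetilde O(\eta)$ with $t_1$ linear. The region thus lies between the sets with radii $t_0+t_1(f)-f(t_0e)/t_0\pm\widetilde O(\eta)$, and we take
$$\mathcal Vf(y)=\chi(y)\{f(G^{-1}y)/t_0^2-t_1(f)/t_0\}\,y.$$

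In each case property 2 follows from the formula for $\mathcal V$. The measures used either have bounded mass and bounded support, or have a density bounded by a polynomial times $\phi$. This gives property 1. ∎

### A.3 Cancellation of centered perturbations

Let $\gamma=N_d(0,V)$. For a closed convex set $A\subset\mathbb R^d$ with nonempty interior and outer unit normal $\nu$, define the linear functional
$$\mathcal L_A(a)=-\int_{\partial A}a^\top\nu\,\phi_V\,d\mathcal H.$$

**Lemma A.3** (Cancellation)**.** *Let $Q$ be admissible, and let $a:\mathbb R^d\to\mathbb R^d$ be nonrandom and small. Let $v(x)=\int\xi_Q\,d\mu_x$ be jointly measurable, where the $\mu_x$ are nonrandom $\mathbb R^d$-valued measures of total variation $\widetilde O(1)$. Suppose $v$ is small whenever $\xi_Q$ is. Then, uniformly in $A$,*
$$\Pr\{Z_Q+a(Z_Q)+v(Z_Q)\in A\}=\gamma(A)+\mathcal L_A(a)+\widetilde O(\eta).$$

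*Proof. Step 1: a nonrandom perturbation of a Gaussian vector.* We show that every small $a$ satisfies
$$\gamma\{x:x+a(x)\in A\}=\gamma(A)+\mathcal L_A(a)+\widetilde O(\eta),\tag{A.7}$$
$$\gamma\{x:x+a(x)\in(\partial A)^\lambda\}\le C\lambda+\widetilde O(\eta).\tag{A.8}$$

Let $\tilde a$ be the convolution of $a$ with a smooth compactly supported probability kernel at scale $\sqrt\eta$. On that scale $a$ oscillates by $\widetilde O(\eta)$. Hence $|\tilde a-a|=\widetilde O(\eta)$ and $|\nabla\tilde a|=\widetilde O(\sqrt\eta)$.

For $0\le t\le1$, the map $\Psi_t(x)=x+t\tilde a(x)$ is therefore a diffeomorphism of $\mathbb R^d$. By the change-of-variables formula, the image of $\gamma$ under $\Psi_t$ has a density $p_t$ with
$$|p_t-\phi_V|\le\widetilde O(\sqrt\eta)\,\phi_{2V}.$$
Together with (F2), this gives (A.8). It also shows that replacing $a$ by $\tilde a$ changes the left side of (A.7) by $\widetilde O(\eta)$.

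The densities satisfy $\partial_tp_t=-\operatorname{div}(p_t\,\tilde a\circ\Psi_t^{-1})$ and have Gaussian tails. Also $\tilde a\circ\Psi_t^{-1}=a+\widetilde O(\eta)$. The divergence theorem and (F2) give
$$\frac d{dt}\int_Ap_t=-\int_{\partial A}p_t\,(\tilde a\circ\Psi_t^{-1})^\top\nu\,d\mathcal H=\mathcal L_A(a)+\widetilde O(\eta).$$
Integrating over $t$ proves (A.7).

*Step 2: decoupling at one point.* Let $\Sigma=\operatorname{Cov}_Q(\psi)$, and let $N\sim N_d(0,\Sigma)$ be independent of $\xi_Q$. For fixed $x$, the vector $v(x)$ is the centered sum of the function $F=\int r_h\,d\mu_x(h)$, to which (A.2) applies. By (F1), $(Z_Q,v(x))$ can be coupled w.o.p. to within $\widetilde O(\eta)$ of a Gaussian pair $(N_1,W)$ with the same covariance.

Write $W=\Xi N_1+W_0$ with $W_0$ independent of $N_1$. The last bound in (A.2) gives $\Xi=\operatorname{Cov}(v(x),Z_Q)\Sigma^{-1}=\widetilde O(\eta)$. Replace $\Xi N_1$ by $\Xi N_2$, where $N_2$ is an independent copy of $N_1$. This moves $W$ by $\widetilde O(\eta)$ w.o.p., preserves its law, and makes it independent of $N_1$.

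Now apply (F1) to $v(x)$ alone. We obtain $\lambda=\widetilde O(\eta)$ such that, for every $x$ and every Borel set $E$,
$$\Pr\{(Z_Q,v(x))\in E\}\le\Pr\{(N,v(x))\in E^\lambda\}+\text{negligible}.\tag{A.9}$$

*Step 3: decoupling at the random point.* Put $e=a+v$, and partition $\mathbb R^d$ into cubes of side $\sqrt\eta$. Choose $\lambda'=\widetilde O(\sqrt\eta)$ and enlarge $\lambda=\widetilde O(\eta)$ so that, w.o.p., $\sup|e|<\lambda'$ and $e$ oscillates by at most $\lambda$ on each cube.

Let $I_j$, with centers $x_j$, be the cubes that meet both $(\partial A)^{\lambda'}$ and $\{|x|\le\log n\}$. There are polynomially many of them. Let $U$ be their union. If $x\notin U$, $|x|\le\log n$, and $\sup|e|<\lambda'$, then $x+e(x)\in A$ exactly when $x\in A$. Omitting negligible terms and using (A.9),
$$\begin{aligned}
\Pr\{Z_Q+e(Z_Q)\in A\}&\le\Pr\{Z_Q\in A\setminus U\}+\sum_j\Pr\{Z_Q\in I_j,\ Z_Q+e(x_j)\in A^\lambda\}\\
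&\le\Pr\{N\in(A\setminus U)^\lambda\}+\sum_j\Pr\{N\in I_j^\lambda,\ N+e(x_j)\in A^{3\lambda}\}\\
&\le\Pr\{N+e(N)\in A^{4\lambda}\}+\Pr\{N\in(\partial A)^\lambda\}+2\sum_j\Pr\{N\in(\partial I_j)^\lambda\}.
\end{aligned}$$
The density of $N$ varies by a bounded factor on each $I_j^\lambda$, so the last sum is at most $C(\lambda/\sqrt\eta)\Pr(N\in U)$. The set $U$ lies within $\widetilde O(\sqrt\eta)$ of $\partial A$. By (F2), the sum is thus $\widetilde O(\eta)$, as is the term before it.

The law of $N$ is within $\widetilde O(\eta)$ of $\gamma$ in total variation. Hence (A.8), applied given $\xi_Q$, allows us to replace $A^{4\lambda}$ by $A$. The same argument applies to the complement of $A$, which has the same boundary. Therefore
$$\Pr\{Z_Q+e(Z_Q)\in A\}=\Pr\{N+e(N)\in A\}+\widetilde O(\eta).$$

*Step 4: averaging.* Given a small $\xi_Q$, the probability on the right equals $\gamma(A)+\mathcal L_A(a)+\mathcal L_A(v)+\widetilde O(\eta)$ by (A.7). Each $v(x)$ is centered, so $\mathbb E\mathcal L_A(v)=0$. The field $v$ is always bounded by a power of $n$, so the event that $\xi_Q$ is not small contributes negligibly. ∎

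### A.4 Proof of Proposition 1

Put $A=\{x:-Gx\in\mathcal K\}$ and $|x|_A=|-Gx|_{\mathcal K}$, so that $H(\omega)=\gamma(A/\sqrt\omega)$. With $G^+=G^\top(GG^\top)^{-1}$, define
$$v_{\zeta,z,\omega}(x)=-\omega^{-1/2}G^+(\mathcal Vf_{\zeta,z+x,\omega})(-\sqrt\omega\,Gx),\qquad a_{\zeta,z,\omega}(x)=v_{\zeta,z,\omega}(x)-\omega^{-1/2}G^+\mathcal Mf_{\zeta,z,\omega},$$
$$\mathcal T_\zeta(z,\omega)=\mathcal L_{A/\sqrt\omega}(a_{\zeta,z,\omega}).$$
All three are integrals of $\zeta$ against measures of bounded total variation. If $\zeta$ is small, then
$$|f_{\zeta,z,\omega}(u)-f_{\zeta,z',\omega'}(u)|\le\widetilde O(\sqrt\eta)\{|z-z'|+(1+|u|)|\omega-\omega'|\}+\widetilde O(\eta).$$
By properties 1 and 2 of Lemma A.2, $v$ and $a$ are then small jointly in $(x,z,\omega)$. Moreover,
$$\mathcal L_{tA}(a)=-t^{d-1}\int_{\partial A}a(tx)^\top\nu(x)\,\phi_V(tx)\,d\mathcal H(x).$$
For $t$ in a compact subset of $(0,\infty)$, both $(1+|x|)\phi_V(tx)$ and $|\partial_t\phi_V(tx)|$ are at most $C\phi_{CV}(x)$. By (F2), $\mathcal L_{tA}(a_{\zeta,z,\omega})$ is small jointly in $(t,z,\omega)$. In particular, $\mathcal T_\zeta$ is small.

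Work on $\mathcal G$. For the original-data posterior, the standardization of $g^\dagger$ is $-\sqrt\omega\,GZ$. By Lemma A.2, simultaneously for all $\omega$, the coverage event lies between the events $\{X(\omega)\le1\pm\widetilde O(\eta)\}$, where
$$X(\omega)=\sqrt\omega\,|Z+v_{\xi,0,\omega}(Z)|_A.$$
Lemma A.3, with $Q=P'$ and $a=0$, gives $\Pr\{X(\omega)\le t\}=H(\omega/t^2)+\widetilde O(\eta)$. This proves the first assertion.

For a regular bootstrap posterior, the standardization of $\check g_n(\omega)$ is $-\sqrt\omega\,GZ^*+\mathcal Mf_{\xi,Z,\omega}+\widetilde O(\eta)$. Dropping the last two terms in the argument of the small function $\mathcal Vf_{\xi+\xi^*,Z+Z^*,\omega}$ costs $\widetilde O(\eta)$. The bootstrap coverage event therefore lies between the events $\{X^*(\omega)\le1\pm\widetilde O(\eta)\}$, where
$$X^*(\omega)=\sqrt\omega\,\big|Z^*+a_{\xi,Z,\omega}(Z^*)+v_{\xi^*,Z,\omega}(Z^*)\big|_A.$$
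Given the data, $a_{\xi,Z,\omega}$ is nonrandom. Lemma A.3 with $Q=P_n$ gives, uniformly in $\omega\in\Omega$ and $t\in[1/2,2]$,
$$\mathbb P^{\rm MB}\{X^*(\omega)\le t\}=H(\omega)+\mathcal T_\xi(Z,\omega)+O(|t-1|)+\widetilde O(\eta).\tag{A.10}$$
Consequently,
$$c^{\rm MB}_{n,\alpha}(\omega)=H(\omega)+\mathcal T_\xi(Z,\omega)+\widetilde O(\eta).\tag{A.11}$$

Define
$$\omega_*=\omega^\circ-\mathcal T_\xi(Z,\omega^\circ)/H'(\omega^\circ).\tag{A.12}$$
Then $\omega_*-\omega^\circ=\widetilde O(\sqrt\eta)$, so $\omega_*$ is interior to $\Omega$. Taylor expansion and smallness give $H(\omega_*)+\mathcal T_\xi(Z,\omega_*)=1-\alpha+\widetilde O(\eta)$. Subtract this identity from (A.11). Since $-H'$ is bounded above and away from zero on $\Omega$, and $\mathcal T_\xi$ is small, we obtain (2). ∎

### A.5 Proof of Theorem 1

Define
$$v^\circ(x)=v_{\xi,0,\omega^\circ}(x)-\frac{\mathcal T_\xi(x,\omega^\circ)}{2\omega^\circ H'(\omega^\circ)}\,\bar x,\qquad X^\circ=\sqrt{\omega^\circ}\,|Z+v^\circ(Z)|_A.$$
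The first term of $v^\circ$ accounts for the non-normality of the posterior, and the second for the selection of the learning rate. This field is an integral of $\xi$ against measures of total variation $\widetilde O(1)$, and it is small whenever $\xi$ is. By Lemma A.3, for $t\in[1/2,2]$,
$$\Pr(X^\circ\le t)=H(\omega^\circ/t^2)+\widetilde O(\eta)=1-\alpha+O(|t-1|)+\widetilde O(\eta).\tag{A.13}$$

On $\mathcal G$ we have $\bar Z=Z$ and
$$\sqrt{\omega_*}=\sqrt{\omega^\circ}\,\{1+(\omega_*-\omega^\circ)/(2\omega^\circ)\}+\widetilde O(\eta).$$
By (A.12) and joint smallness of $v$, it follows that $X(\omega_*)=X^\circ+\widetilde O(\eta)$. Using smallness once more, for every $\omega\in\Omega$,
$$X(\omega)=\sqrt{\omega/\omega_*}\,\{X^\circ+O(|\omega-\omega_*|)+\widetilde O(\eta)\}.\tag{A.14}$$

By (2), the infimum in (1) is $\widetilde O(\eta)$, and (1) implies $|\widetilde\omega-\omega_*|\le C\rho+\widetilde O(\eta)$. Thus, when $\mathcal G$ and (1) both hold, the coverage event at $\widetilde\omega$ lies between the events $\{X^\circ\le1\pm s\}$ for a nonrandom $s=C\rho+\widetilde O(\eta)$. If $s\le1/2$, the theorem follows from (A.13). Otherwise its bound is trivial. ∎

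### A.6 Proof of Proposition 2

In both models $J=V=G=1$ and $L$ is bounded, so $P'=P$. Put $z=z_{1-\alpha/2}$. Then $A=\mathcal K=[-z,z]$ and $H'(1)=-z\phi(z)$.

(a) At the two endpoints of $\mathcal K$ we have $\mathcal Vf(z_\beta)=-\mathcal Q_\beta f$. The constant term involving $\mathcal M$ cancels between the endpoints in $\mathcal L_A$. Hence
$$\mathcal T_\xi(x,1)=\phi(z)\{\mathcal Q_{1-\alpha/2}f_{\xi,x-z,1}-\mathcal Q_{\alpha/2}f_{\xi,x+z,1}\}=\int\xi(x+u)\,\varkappa(u)\,du,$$
where
$$\varkappa(u)=\tfrac\alpha2\,\phi(|u|-z)-\big(1-\tfrac\alpha2\big)\phi(|u|+z).$$
The function $\varkappa$ is even and nonzero and has integral zero, so it annihilates affine functions. Put $\kappa(t)=\int|t-u|\varkappa(u)\,du$. Then $\kappa''=2\varkappa$, so $\kappa\not\equiv0$, and both $\kappa$ and $\kappa'$ have Gaussian tails.

For $|x|\le2\log n$, the projection onto $\mathbb B$ has a negligible effect. Up to a negligible term, $n^{1/4}\mathcal T_\xi(x,1)$ therefore equals
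$$U_n(x)=n^{-1/4}\sum_i\{\kappa(\sqrt n\,Y_i-x)-\mathbb E\kappa(\sqrt n\,Y-x)\}.$$
Direct integration gives
$$\operatorname{Cov}(U_n(x),U_n(x'))\to\tfrac12\int\kappa(t-x)\kappa(t-x')\,dt,\qquad\operatorname{Cov}(U_n(x),Z)=O(n^{-1/4}),$$
and $\mathbb E\{U_n(x)-U_n(x')\}^2\le C|x-x'|^2$.

By Lindeberg's theorem and Kolmogorov's tightness criterion, $(U_n,Z)$ converges in law, in the topology of locally uniform convergence. The limit is a continuous stationary Gaussian process together with an independent normal variable. Thus $U_n(Z)\rightsquigarrow N(0,\frac12\int\kappa^2)$. Both claims follow from Proposition 1, (A.11), and (A.12).

(b) We use the familiar oscillation of binomial coverage (Brown et al., 2002). The posterior is $N(\bar Y,1/(n\omega))$. With $W=\sqrt n\,\bar Y$, coverage means $|W|\le z/\sqrt{\widetilde\omega}$, and $\widetilde\omega$ is a function of $W$.

Only values with $|W|\le z/\sqrt{\underline\omega}$ can give coverage. For these values, the Berry–Esseen theorem gives $c^{\rm MB}_{n,\alpha}=H+O(n^{-1/2})$ uniformly, so $\widetilde\omega=1+O(n^{-1/2})$.

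Let $N_n$ be the number of values of $W$ that give coverage, and center a cell of width $2/\sqrt n$ at each. The union of these cells differs from $[-z,z]$ only within $O(n^{-1/2})$ of $\pm z$. By Stirling's formula, the probability of each value equals the standard normal measure of its cell plus $O(n^{-3/2})$. The coverage is therefore
$$1-\alpha+\frac{2\phi(z)}{\sqrt n}\,(N_n-z\sqrt n)+O(n^{-1}).$$
Since $N_n$ is an integer and $z\sqrt n$ is dense modulo one, the upper limit is at least $\phi(z)$. ∎

### A.7 Proof of Theorem 2

Fix data in $\mathcal G$. By taking $C_0$ large, we may make every term $O(\epsilon^2)+\widetilde O(\eta)$ below an arbitrarily small multiple of $\epsilon$. Let $T_0=O(\log(1/\epsilon))$ be the nonrandom iteration bound obtained in Step 3.

Call a replicate *good* if it is regular as in Lemma A.1 and $|Z^*|\le C\sqrt{\log(1/\epsilon)}$. Since $\epsilon\ge n^{-1/2}$, Bernstein's inequality shows that, for large $C$, a replicate is good with probability at least $1-\epsilon^3$.

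*Step 1: uniform accuracy of reweighting.* Let the target weights $w$ be $\mathbf 1_n$ or a good replicate, with location parameter $z$. Write $\pi_\omega$ for the target density of $h$. Let $\pi'$ be the posterior density for weights $\mathbf 1_n$ or $w$, at any rate in $\Omega$. We claim that $N\ge K$ independent draws from $\pi'$ estimate the target distribution functions $F_\omega$ with
$$\Pr\Big\{\sup_{\omega\in\Omega,\,x}|\widehat F_\omega(x)-F_\omega(x)|>\epsilon^2\Big\}\le\epsilon^3.\tag{A.15}$$

Put $E(h)=\Lambda_w(h)+|z|^2/2$. By (A.3), $E\ge-1$, the normalizing constants of $e^{-\omega E(h)}p(h/\sqrt n)$ are bounded above and away from zero, and $\int E\pi_\omega=O(1)$. Since $\partial_\omega\pi_\omega=(\int E\pi_\omega-E)\pi_\omega$,
$$\pi_\omega+|\partial_\omega\pi_\omega|\le\bar\pi:=Ce^{-\underline\omega E/2}\,p(\cdot/\sqrt n),\qquad\int\bar\pi=O(1).$$

We truncate as in Chatterjee and Diaconis (2018). A ball about $z$ of radius $C\sqrt{\log(1/\epsilon)}$ lies in $\mathbb B$ and, for large $C$, carries all but $\epsilon^{10}$ of the mass of $\bar\pi$. On this ball, (A.3) and the bound on $Z^*$ give $\bar\pi/\pi'\le\epsilon^{-C'}$ for a constant $C'$. Consider any function between $0$ and $\bar\pi/\pi'$, and split it on and off the ball. Its sample mean has expected absolute error at most
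$$\epsilon^{-C'}N^{-1/2}+2\epsilon^{10}\le3\epsilon^{10}.$$

Now take a grid in $\omega$ of mesh $c\epsilon^2$, and a grid of quantiles of $g$ under the finite measure $\bar\pi$ with mass increments $c\epsilon^2$. These cover the functions $\pi_\omega\mathbb I\{g\le x\}/\pi'$, including $x=\infty$, by $O(\epsilon^{-4})$ brackets of $L^1(\pi')$-width at most $\epsilon^2/8$. The bracket ends can be taken between $0$ and $\bar\pi/\pi'$.

By Markov's inequality, all bracket ends are estimated to within $\epsilon^2/8$, except with probability $O(\epsilon^4)$. All unnormalized errors are then at most $\epsilon^2/4$, and self-normalization gives (A.15).

*Step 2: accuracy of the computed criterion.* Apply (A.15) conditionally on the past whenever a sample is generated. The bound is uniform in $\omega$ and $x$, so it covers every later adaptive use of that sample.

During the first $T_0$ iterations and the final run, each target is served by $O(T_0)$ samples. The expected fraction of replicates that are not good, or are served by an inaccurate sample, is therefore $O(T_0\epsilon^3)$. Except with probability $O(\epsilon)$, this fraction is at most $\epsilon/8$ and all estimates for the original-data posterior are accurate.

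An accurate estimate places each $\beta$-quantile, and each cutoff of a coverage decision, between the exact quantiles at levels $\beta\pm2\epsilon^2$. By (A.5), the standardized error is $O(\epsilon^2)+\widetilde O(\eta)$. For each remaining replicate, the computed indicator thus lies between the indicators $\mathbb I\{X^*(\omega^{(t)})\le1\pm s\}$, where $s=O(\epsilon^2)+\widetilde O(\eta)$. By joint smallness of $a$ and $v$, the same holds with $\omega^{(t)}$ replaced by the nearest point of a fixed grid of mesh $\epsilon^2$.

By Hoeffding's inequality, except with probability $O(\epsilon)$, the averages over replicates of these $O(\epsilon^{-2})$ grid indicators are all within $\epsilon/8$ of their means. Combining (A.10), (A.11), and (2), we obtain
$$|e_t+s_n(\omega^{(t)})(\omega^{(t)}-\omega_*)|\le\epsilon/2\tag{A.16}$$
at every evaluated $t\le T_0$, outside an event of probability $O(\epsilon)$.

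*Step 3: termination.* Put $x_t=\omega^{(t)}-\omega_*$. If $t\ge1$ and the search does not stop at $t$, then $|e_t|>\epsilon$. In that case (A.16) gives $e_t=-s_tx_t$ with $c_1\le s_t\le C_1$, for fixed positive constants $c_1$ and $C_1$.

Before projection, the update multiplies $x_t$ by $1-\gamma_{l_t}s_t$. Since $\omega_*$ is interior, projection neither increases the absolute value nor changes the sign. While the search continues, the counter therefore increases exactly after the steps with $\gamma_{l_t}s_t>1$.

Choose $l^*\ge2$ with $\gamma_{l^*}C_1\le1$. Since $l_1\le2$, the counter never exceeds $l^*$ before stopping, and there are at most $l^*$ such steps. Every other step satisfies
$$|x_{t+1}|\le(1-\gamma_{l^*}c_1)|x_t|.$$
Continuation requires $|x_t|>\epsilon/C_1$, so a run of these contracting steps has length $O(\log(1/\epsilon))$. The search thus stops within a nonrandom number $T_0=O(\log(1/\epsilon))$ of iterations, with a constant that does not depend on $C_0$.

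*Step 4: coverage.* At termination, (A.16) shows that the selected rate is within $O(\epsilon)$ of $\omega_*$. By Step 2, the standardized endpoints of $\widehat C$ are within $O(\epsilon)$ of the exact ones. By (A.14), outside an event of probability $O(\epsilon)$, the event $\{g^\dagger\in\widehat C\}$ lies between the events $\{X^\circ\le1\pm C\epsilon\}$. The result follows from (A.13). ∎
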